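# The Generator of Two-View Diffusion Maps: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Lindenbaum, Yeredor, Salhov and Averbuch on the infinitesimal generator of multi-view diffusion maps. It concerns two views that lie in bounded domains of $\mathbb R^d$ and are related by a diffeomorphism. The published formula is false in general. For uniform samples, it holds for all test functions exactly when the diffeomorphism is a rigid motion. We prove the corrected formula at interior points, with the original remainder $O(\epsilon^{3/2})$, assuming $C^3$ data, bounded positive densities and a normalized even kernel with a finite third moment. The proof regards a hop between the views as one single-view step in $\mathbb R^{2d}$, and needs one Taylor expansion. We also bound the sampling error. Under additional regularity of the domain, the map, the density and the kernel, we show that the leading eigenfunctions of the large-sample operator converge along subsequences to solutions of the limiting equation.

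## 1. Introduction

Kernel methods for dimensionality reduction are usually justified through their behavior for large samples and small bandwidths. For Diffusion Maps (DM), the random walk on the data approaches a diffusion generated by a weighted Laplacian [1, 2].

Several constructions extend DM to data observed in more than one view. Alternating diffusion multiplies the transition matrices of the views [3, 4]. Multi-view DM, introduced in [5], multiplies the kernel matrices and normalizes afterwards. The principal analytical result of [5] is its Theorem 7, which identifies a "cross domain Laplacian" as the generator for two views. Asymptotic results for this matrix and for close relatives appear in [6, 7], and related operators occur in the study of dynamical systems [8].

This note gives a short proof of that theorem, whose statement must first be corrected. We work under the smoothness and moment assumptions of Section 2.2, and our contributions are the following.

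1. We derive the generator from a single Taylor expansion (Theorem 1). The map between the views, the kernel and the remainder are as general as in [5], and the sampling need not be uniform.
2. We show that the formula printed in [5] is valid precisely for rigid motions (Proposition 1).
3. We bound the error due to a finite sample at a given interior point (Theorem 2). This error is set aside in the proof in [5].
4. Under further regularity assumptions, we give the assertion about eigenfunctions in [5] a precise form and prove it (Theorem 3).

The argument in the appendix of [5] is replaced by the proof of Theorem 1 alone. The other results address matters which that argument does not treat.

Section 2 fixes the setting, and Section 3 reviews the published statement and the earlier methods. Section 4 contains the proof. Finite samples and eigenfunctions are studied in Section 5. Section 6 is a discussion, and the proof of Theorem 3 is given in Section 7.

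## 2. Background

### 2.1. The multi-view kernel

Let $x_1,\dots,x_M$ and $y_1,\dots,y_M$ be two paired views in $\mathbb R^d$. Given a kernel $K$ and a scale $\epsilon>0$, write $h=\sqrt\epsilon$ and

$$K^x_{ij}=K\Big(\frac{x_j-x_i}{h}\Big),\qquad K^y_{ij}=K\Big(\frac{y_j-y_i}{h}\Big),\qquad \widehat K=\begin{bmatrix}0&K^xK^y\\K^yK^x&0\end{bmatrix}.$$

The matrix $\widehat P$ is obtained by dividing each row of $\widehat K$ by its sum. It maps a function $g$ on the second view to

$$(\widehat Pg)(x_i)=\frac{\sum_{\ell,j}K^x_{i\ell}K^y_{\ell j}\,g(y_j)}{\sum_{\ell,j}K^x_{i\ell}K^y_{\ell j}}. \tag{1}$$

For a function $f$ on the first view, $(\widehat Pf)(y_i)$ is given by the same formula with the views exchanged.

### 2.2. Assumptions and the limit operator

We use the model of [5], and state explicitly the regularity that is implicit in its Taylor expansions.

**(A1)** The sets $\Omega,\Omega'\subset\mathbb R^d$ are bounded, open and connected, and $\beta:\Omega\to\Omega'$ is a $C^3$ diffeomorphism. The points $x_i$ are independent with density $p$ on $\Omega$. The points $y_i=\beta(x_i)$ have density $\alpha$ on $\Omega'$. Both densities are positive, bounded and $C^3$. Test functions $f:\Omega\to\mathbb R$ and $g:\Omega'\to\mathbb R$ are bounded and $C^3$.

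**(A2)** The kernel $K$ is non-negative, bounded and even, and

$$\int K(z)\,dz=1,\qquad \int zz^{\mathsf T}K(z)\,dz=I,\qquad \int|z|^3K(z)\,dz<\infty .$$

The Gaussian kernel satisfies (A2). In [5] the density $p$ is constant. Allowing a general $p$ makes the assumptions symmetric in the two views, so each statement needs to be proved only once.

The large-sample limit of (1), justified in Theorem 2, is $P_\epsilon g=Tg/T1$, where

$$(Tg)(x)=h^{-2d}\int_\Omega\int_{\Omega'}K\Big(\frac{s-x}{h}\Big)K\Big(\frac{y-\beta(s)}{h}\Big)\,g(y)\,p(s)\,\alpha(y)\,dy\,ds . \tag{2}$$

We define $P_\epsilon f$ on $\Omega'$ by exchanging the views. For a positive weight $w$, we write

$$\Delta_wu=\Delta u+2\nabla\log w\cdot\nabla u .$$

By the product rule, $\Delta(wu)=w\,\Delta_wu$ at any point where $u$ vanishes. Throughout, $C$ and $c$ denote positive constants that do not depend on $\epsilon$ or $M$.

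## 3. The infinitesimal generator: problem formulation and prior work

The problem is to find the term of order $\epsilon$ in $P_\epsilon g$ and $P_\epsilon f$.

### 3.1. The published statement

For constant $p$ and $\gamma=g\alpha$, Theorem 7 of [5] asserts that in the limit

$$(\widehat Pg)(x)=g(\beta(x))+\epsilon\,\frac{\Delta\gamma}{\alpha}(\beta(x))+O(\epsilon^{3/2}), \tag{3}$$

together with a companion formula for $f$. (The left side of (3) is denoted $\widehat Pf$ there.)

This cannot hold in general. For $g=1$ the left side equals $1$, so (3) would force $\alpha$ to be harmonic. The formula also fails for constant $\alpha$. If $\Omega=(-1,1)$, $\beta(x)=2x$ and $g(y)=y^2$, then the coefficient of $\epsilon$ is $5$ by Theorem 1 below, whereas (3) gives $2$.

The derivation in [5] uses four changes of variables and four Taylor expansions. It drops the order-$\epsilon$ term of the denominator, and it identifies the Hessian of $\gamma\circ\beta$ with that of $\gamma$.

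### 3.2. Effective kernels

Talmon and Wu [3] first analyze the composite kernel obtained by integrating out the intermediate point, and then expand the operator that it defines. Yeh, Wu, Talmon and Tsui [6] follow this route for a family that includes a row-normalized product of two kernels, with independently sampled intermediate points.

The work closest to our setting is that of Ding, Shen and Wu [7]. They give bias and variance analyses of $\widehat P$ itself, for any number of views of a closed manifold. Their limit is a mixture of Laplacians with lower-order terms, and we do not claim the form of the generator as new.

### 3.3. Composing single-view expansions

The simplest earlier method known to us applies the single-view expansion once for each kernel factor. Shnitzer et al. [4, Proposition 3.2] use it for differently normalized operators, and a similar idea underlies Froyland's derivation of the dynamic Laplacian [8, Theorem 5.1].

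Applied to (2), this method has the following steps.

1. Expand the inner integral with a remainder that is uniform in $s$. A cutoff is needed, because the expansion fails near the boundary.
2. Expand the outer integral of each resulting term.
3. Repeat both steps for $T1$.
4. Expand the quotient and cancel the second derivatives of the densities.

The proof below has no inner expansion, no cutoff and no order-$\epsilon$ expansion of the denominator.

## 4. Our proposed approach: one step in dimension $2d$

Each term of (1) corresponds to a path with two increments, $a=x_\ell-x_i$ and $b=y_j-y_\ell$, and has weight $K(a/h)K(b/h)$. Hence (1) is an ordinary kernel average at the origin of $\mathbb R^{2d}$, taken over the points $(a,b)$. In these coordinates the kernel does not involve $\beta$.

This change of viewpoint is the only idea that we add. What remains is the classical bias computation for the Nadaraya–Watson estimator [9, 10], including the usual device of subtracting the value at the base point.

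### 4.1. Infinitesimal generator

**Theorem 1.** *Assume (A1) and (A2). As $\epsilon\to0$, uniformly on compact subsets of $\Omega$ and $\Omega'$ respectively,*

$$P_\epsilon g=g\circ\beta+\epsilon\,\mathcal Lg+O(\epsilon^{3/2}),\qquad P_\epsilon f=f\circ\beta^{-1}+\epsilon\,\mathcal L'f+O(\epsilon^{3/2}),$$

*where*

$$\mathcal Lg=\tfrac12\Big[\Delta_{p\,(\alpha\circ\beta)}(g\circ\beta)+(\Delta_\alpha g)\circ\beta\Big],$$

$$\mathcal L'f=\tfrac12\Big[\Delta_{\alpha\,(p\circ\beta^{-1})}(f\circ\beta^{-1})+(\Delta_pf)\circ\beta^{-1}\Big].$$

*Proof.* Fix $x\in\Omega$. Since $P_\epsilon$ preserves constants and $\mathcal L$ annihilates them, we may assume $g(\beta(x))=0$. For $\xi=(a,b)\in\mathbb R^{2d}$, put

$$s=x+a,\qquad y=\beta(s)+b,\qquad W(\xi)=p(s)\alpha(y),\qquad G(\xi)=g(y),$$

with $W=G=0$ if $s\notin\Omega$ or $y\notin\Omega'$. The substitution $(a,b)\mapsto(s,y)$ has Jacobian $1$. Thus (2) becomes

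$$Tg(x)=\mathbb E\,(WG)(hZ),\qquad T1(x)=\mathbb E\,W(hZ),$$

where $Z\in\mathbb R^{2d}$ has density $K(a)K(b)$. By (A2), $Z$ has mean zero, identity covariance and a finite third moment.

The function $WG$ is bounded and is $C^3$ near $0$. It therefore differs from its quadratic Taylor polynomial by at most $C|\xi|^3$ on all of $\mathbb R^{2d}$. Likewise, $|W(\xi)-W(0)|\le C|\xi|$ everywhere. Taking expectations and using $G(0)=0$, we obtain

$$Tg(x)=\frac\epsilon2\,W(0)\,\Delta_WG(0)+O(h^3),\qquad T1(x)=W(0)+O(h). \tag{4}$$

Dividing gives $P_\epsilon g(x)=\frac\epsilon2\Delta_WG(0)+O(h^3)$.

The operator $\Delta_W$ is the sum of its parts in $a$ and in $b$. On $\{b=0\}$, the pair $(W,G)$ is $(p\,(\alpha\circ\beta),\,g\circ\beta)$ evaluated at $x+a$. On $\{a=0\}$, it is $(p(x)\alpha,\,g)$ evaluated at $\beta(x)+b$. Hence $\Delta_WG(0)=2\mathcal Lg(x)$.

All constants are uniform for $x$ in a compact set. Exchanging the views gives the second formula. ∎

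### 4.2. Relation to the published formula

For constant $p$, Theorem 1 says that the coefficient of $\epsilon$ in (3) should be

$$\mathcal Lg=\frac{(\Delta\gamma)\circ\beta+\Delta(\gamma\circ\beta)-(g\circ\beta)\big[(\Delta\alpha)\circ\beta+\Delta(\alpha\circ\beta)\big]}{2\,\alpha\circ\beta}.$$

**Proposition 1.** *Assume (A1) and (A2), with $p$ constant. Then $P_\epsilon$ satisfies (3) for all $g$ and all $x\in\Omega$ if and only if $\beta$ is the restriction of an isometry of $\mathbb R^d$. In that case $\mathcal Lg=(\Delta g)\circ\beta$ and $\mathcal L'f=(\Delta f)\circ\beta^{-1}$.*

*Proof.* If $\beta$ is an isometry, then $\alpha$ is constant and $\Delta$ commutes with composition by $\beta$. Theorem 1 then gives the stated formulas and (3).

Conversely, let $J=D\beta(x)$ and take $g(y)=\frac12(y-\beta(x))^{\mathsf T}H(y-\beta(x))$ with $H$ symmetric. The coefficient of $\epsilon$ at $x$ is $\frac12\operatorname{tr}\big(H(JJ^{\mathsf T}+I)\big)$ by Theorem 1, and it is $\operatorname{tr}H$ by (3). So $J$ is orthogonal at every point.

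The rest is classical. Differentiating $\partial_j\beta\cdot\partial_k\beta=\delta_{jk}$ shows that $\partial_i\partial_j\beta\cdot\partial_k\beta$ is antisymmetric in $j,k$. It is also symmetric in $i,j$, and therefore it vanishes. Thus $J$ is constant on the connected set $\Omega$. ∎

## 5. Finite samples and eigenfunctions

### 5.1. The convergence rate

We now pass from $P_\epsilon$ to the random matrix $\widehat P$. The variance is estimated by counting overlapping pairs, as in Hoeffding's treatment of U-statistics [11].

**Theorem 2.** *Assume (A1) and (A2), and fix $x\in\Omega$ and $g$. Let $\epsilon$ be sufficiently small, $M\ge3$, $n=M\epsilon^{d/2}\ge1$ and $\tau>0$. Conditionally on $x_i=x$, the bound*

$$\big|(\widehat Pg)(x_i)-(P_\epsilon g)(x)\big|\le\tau\sqrt{\epsilon/n}$$

*holds with probability at least $1-C/\tau-C/\sqrt n$. The same is true with the views exchanged.*

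*Proof.* Take $i=1$, and again assume $g(\beta(x))=0$. We treat the denominator and the numerator together by letting $(\phi,\nu)$ be either $(1,0)$ or $(g,1)$. In both cases,

$$|\phi(y)|\le C|y-\beta(x)|^\nu,\qquad |\phi(\beta(s))|\le C|s-x|^\nu,\qquad T(\phi^2)(x)\le Ch^{2\nu}.$$

The last bound follows from (4), applied to $g^2$ when $\nu=1$. Put

$$w_{\ell j}=K^x_{1\ell}K^y_{\ell j},\qquad S_\phi=\sum_{\ell,j}w_{\ell j}\phi(y_j),\qquad N=(M-1)(M-2)h^{2d}\ge\tfrac29n^2 .$$

*Terms with a repeated index.* The term $\ell=j=1$ is at most $Ch^\nu$ in absolute value. A term with $\ell=1\ne j$ is bounded by $CK^y_{1j}|y_j-\beta(x)|^\nu$. A term with $\ell\ne1$ and $j\in\{1,\ell\}$ is bounded by $CK^x_{1\ell}|x_\ell-x|^\nu$. These two bounds have expectation $O(h^{d+\nu})$, so the terms with a repeated index contribute $O(nh^\nu)$ in $L^1$.

*Terms with $1,\ell,j$ distinct.* Each has mean $h^{2d}T\phi(x)$, so their sum has mean $N\,T\phi(x)$. Two such terms are independent unless their pairs share an index, which we denote by $(\ell',j')\sim(\ell,j)$. Since the means are equal and $2\phi(y_j)\phi(y_{j'})\le\phi(y_j)^2+\phi(y_{j'})^2$, the variance of the sum is at most

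$$\sum_{(\ell,j)}\mathbb E\Big[w_{\ell j}\,\phi(y_j)^2\sum_{(\ell',j')\sim(\ell,j)}w_{\ell'j'}\Big].$$

Condition on $x_\ell$ and $x_j$. Two terms of the inner sum involve no new index, and they are bounded. Each of the others, at most $4M$ in number, involves one new index and has conditional expectation at most $Ch^d$. The variance is therefore at most $Cn\,N\,T(\phi^2)(x)\le Cn^3h^{2\nu}$.

Combining the two kinds of terms gives

$$\mathbb E\,\big|S_\phi/N-T\phi(x)\big|\le Ch^\nu/\sqrt n . \tag{5}$$

By (4), $T1(x)\ge c$ and $P_\epsilon g(x)=O(\epsilon)$. By (5) and Markov's inequality, $S_1/N\ge c/2$ except with probability $C/\sqrt n$. When this lower bound holds,

$$\frac{S_g}{S_1}-P_\epsilon g(x)=\frac{\big(S_g/N-Tg(x)\big)-P_\epsilon g(x)\big(S_1/N-T1(x)\big)}{S_1/N}.$$

The numerator has $L^1$ norm at most $Ch/\sqrt n$, and Markov's inequality completes the proof. ∎

In particular, $\widehat Pg\to P_\epsilon g$ in probability as $M\to\infty$ for each small fixed $\epsilon$. The two limits may also be taken together. If $\epsilon\to0$ and $M\epsilon^{1+d/2}\to\infty$, then conditionally on $x_i=x$,

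$$\frac{(\widehat Pg)(x_i)-g(y_i)}{\epsilon}=\mathcal Lg(x)+O(\epsilon^{1/2})+O_{\mathbb P}\big(M^{-1/2}\epsilon^{-1/2-d/4}\big).$$

The stochastic term has the order found by Singer [2] for a single view.

### 5.2. Eigenfunctions

Theorem 7 of [5] also speaks of the convergence of $f$ and $g$ to eigenfunctions. It specifies no mode of convergence, and its proof addresses only the two expansions. We interpret the assertion as one about the limit operator $(f,g)\mapsto(P_\epsilon g,P_\epsilon f)$, and prove it under an additional assumption.

**(A3)** The domain $\Omega$ is Lipschitz, $\beta$ is bi-Lipschitz, $p\ge c$ on $\Omega$, and $K\ge c$ near the origin.

Identify functions on $\Omega'$ with functions on $\Omega$ through $\beta$, so that $\mathcal L$ and $\mathcal L'$ act on the same space. Put $d\mu=p\,dx=\alpha\,dy$. Adding the two formulas of Theorem 1 gives

$$\overline{\mathcal L}u:=\frac{\mathcal Lu+\mathcal L'u}{2}=\frac{\operatorname{div}_x(p^2\alpha\,\nabla_xu)}{2p^2\alpha}+\frac{\operatorname{div}_y(p\alpha^2\,\nabla_yu)}{2p\alpha^2}.$$

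This cross domain Laplacian is formally self-adjoint with respect to $p\alpha\,d\mu$.

**Theorem 3.** *Assume (A1)–(A3) and fix $m\ge1$. For small $\epsilon$, let $1-\epsilon\lambda_\epsilon$ be the $m$-th largest eigenvalue of the limit operator. Let $(f_\epsilon,g_\epsilon)$ be a corresponding eigenfunction of unit norm in $L^2(\mu)\oplus L^2(\mu)$. Every sequence $\epsilon\to0$ has a subsequence along which $\lambda_\epsilon$ converges to a finite limit $\lambda$, and both $f_\epsilon$ and $g_\epsilon$ converge in $L^2(\mu)$ to the same function $u\ne0$. This function solves $\overline{\mathcal L}u=-\lambda u$ in the sense that*

$$\int_\Omega u\,(\overline{\mathcal L}\phi+\lambda\phi)\,p\alpha\,d\mu=0\qquad\text{for all }\phi\in C^3_c(\Omega).$$

The proof is given in the Appendix.

## 6. Discussion

Written in terms of its two increments, a hop between two views is a single-view step in twice the dimension. The generator is then one weighted Laplacian on $\mathbb R^{2d}$, and its two blocks of coordinates produce the Laplacians of the two views. The boundary and the tails of the kernel are absorbed into the Taylor remainder.

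Like the theorem in [5], our results concern two views of a flat domain. Curved manifolds, more views and noise are treated in [7]. Theorems 1 and 2 apply to interior points. Theorem 3 concerns the operator obtained after $M\to\infty$, and it provides neither a rate nor the boundary condition satisfied by $u$.

## 7. Appendix

We prove Theorem 3 of Section 5.2. The compactness step adapts a standard subdivision argument for nonlocal energies, in the tradition of Bourgain, Brezis and Mironescu [12].

*Proof.* All inner products $\langle\cdot,\cdot\rangle$ are in $L^2(\mu)$. With the views identified, $Tg(x)=\int k(x,t)g(t)\,d\mu(t)$, where

$$k(x,t)=h^{-2d}\int_\Omega K\Big(\frac{s-x}h\Big)K\Big(\frac{\beta(t)-\beta(s)}h\Big)d\mu(s).$$

Since $K$ is even, exchanging the views replaces $T$ by its adjoint $T^*$.

*Step 1: bounds on the kernel.* A Lipschitz domain satisfies $|\Omega\cap B(x,r)|\ge cr^d$ for $x\in\Omega$ and $r\le1$. Restricting the integral to $|s-x|\le\kappa h$, for a small fixed $\kappa>0$, and using (A3), we get

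$$k(x,t)\ge ch^{-d}\qquad\text{whenever }|x-t|\le\kappa h. \tag{6}$$

Hence $T1$ and $T^*1$ are bounded below uniformly in $\epsilon$. They are bounded above by $\|p\|_\infty\|\alpha\|_\infty$, and by (4) they converge pointwise to $p\alpha$.

Because $k$ is bounded for each $\epsilon$, the limit operator $(f,g)\mapsto(Tg/T1,\,T^*f/T^*1)$ is compact. It is self-adjoint on $L^2(T1\,d\mu)\oplus L^2(T^*1\,d\mu)$. The quadratic form of the identity minus this operator is

$$\mathcal E(f,g)=\iint k(x,t)\,\big(f(x)-g(t)\big)^2\,d\mu(x)\,d\mu(t).$$

*Step 2: bounds on the eigenvalues.* For $\phi\in C_c^3(\Omega)$ we have, uniformly on $\Omega$,

$$T\phi-\phi\,T1=\epsilon\,p\alpha\,\mathcal L\phi+O(h^3),\qquad T^*\phi-\phi\,T^*1=\epsilon\,p\alpha\,\mathcal L'\phi+O(h^3). \tag{7}$$

On a compact neighborhood of the support of $\phi$, the first formula is (4) for $g=\phi-\phi(x)$. For $x$ outside that neighborhood, let $t=\beta^{-1}(y)$ in the notation of Theorem 1. Then $|t-x|\le C|\xi|$, so $|\phi(t)|\le C|\xi|^3$ and $T\phi(x)=O(h^3)$. The second formula follows by symmetry.

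By (7),

$$\mathcal E(\phi,\phi)=-\langle\phi,\;T\phi-\phi\,T1+T^*\phi-\phi\,T^*1\rangle\le C\epsilon\,\|\phi\|^2$$

on any fixed $m$-dimensional subspace of $C^3_c(\Omega)$. The min-max principle shows that the $m$-th eigenvalue exists for small $\epsilon$ and that $0\le\lambda_\epsilon\le C$. Consequently $\mathcal E(f_\epsilon,g_\epsilon)\le C\epsilon$, and (6) yields

$$I(\kappa h)\le Ch^{d+2},\qquad\text{where}\quad I(r)=\iint_{|x-t|\le r}\big(f_\epsilon(x)-g_\epsilon(t)\big)^2dx\,dt. \tag{8}$$

*Step 3: compactness.* Pass to a subsequence along which $\lambda_\epsilon\to\lambda$, and $f_\epsilon\rightharpoonup u$ and $g_\epsilon\rightharpoonup v$ weakly in $L^2$. We claim that $u=v$ and that the convergence is strong. The domain $\Omega$ is a finite union of bi-Lipschitz images of cubes, and such maps preserve (8) up to a change of $\kappa$ and $C$. It therefore suffices to prove the claim on a cube $Q$.

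For odd $N$, divide the segment from $x$ to $t$ at the points $z_j=x+j(t-x)/N$, and write

$$f_\epsilon(x)-g_\epsilon(t)=\big[f_\epsilon(z_0)-g_\epsilon(z_1)\big]+\big[g_\epsilon(z_1)-f_\epsilon(z_2)\big]+\dots+\big[f_\epsilon(z_{N-1})-g_\epsilon(z_N)\big].$$

Each linear map $(x,t)\mapsto(z_j,z_{j+1})$ has Jacobian $N^{-d}$. The Cauchy–Schwarz inequality thus gives $I(Nr)\le N^{d+2}I(r)$. For $r\ge\kappa h$, choose an odd $N$ with $r\le N\kappa h\le3r$. Then (8) gives $I(r)\le Cr^{d+2}$.

Let $A_r$ denote averaging over $Q\cap B(x,r)$, which is a compact operator on $L^2(Q)$. By Jensen's inequality, $\|f_\epsilon-A_rg_\epsilon\|\le Cr$ for $\kappa h\le r\le1$. Since $A_rg_\epsilon\to A_rv$ strongly,

$$\limsup_{\epsilon\to0}\|f_\epsilon-v\|\le Cr+\|A_rv-v\|.$$

The right side tends to $0$ with $r$. Thus $f_\epsilon\to v$ strongly, which forces $u=v$. By symmetry, $g_\epsilon\to u$ strongly. The normalization gives $\|u\|^2=\frac12$ in $L^2(\mu)$.

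*Step 4: the equation.* The eigenvalue equations are

$$Tg_\epsilon=(1-\epsilon\lambda_\epsilon)f_\epsilon\,T1,\qquad T^*f_\epsilon=(1-\epsilon\lambda_\epsilon)g_\epsilon\,T^*1 .$$

Pairing both with $\phi\in C_c^3(\Omega)$ and adding, we find

$$\langle f_\epsilon,\,T\phi-\phi\,T1\rangle+\langle g_\epsilon,\,T^*\phi-\phi\,T^*1\rangle=-\epsilon\lambda_\epsilon\,\langle f_\epsilon\,T1+g_\epsilon\,T^*1,\;\phi\rangle .$$

Divide by $\epsilon$ and let $\epsilon\to0$. By (7) and the bounded convergence of $T1$ and $T^*1$, we obtain

$$\langle u,\;p\alpha\,(\mathcal L+\mathcal L')\phi\rangle=-2\lambda\,\langle u,\;p\alpha\,\phi\rangle,$$

which is the required equation. ∎
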